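\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\w}{\widehat}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{{\bf h}}
\newcommand{\p}{{\bf p}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Minimax multiclass classification of S.D.E. paths\\ at every sampling frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

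\begin{document}
\maketitle

\begin{abstract}
We study the classification of diffusion paths from $N$ labelled trajectories, each recorded at $n$ equidistant times. The class-dependent drifts and the common diffusion coefficient are unknown and $\beta$-H\"older, $\beta\geq 1$. For all $N$ and $n$, we show that the minimax excess $L_2$ risk is of order $N^{-2\beta/(2\beta+1)}+n^{-\min(\beta,2)}$. The minimax excess misclassification risk is of order $N^{-\beta/(2\beta+1)}+n^{-\min(\beta/2,2)}$, up to a logarithmic factor in the second term when $\beta>2$. We also find the minimax rates relative to the best classifier based on the recorded values. They are faster than the usual nonparametric rates when $n\ll N^{2/(2\beta+1)}$. One adaptive empirical risk minimizer attains all the upper bounds.
\end{abstract}

{\bf Keywords.} Multiclass classification, Empirical risk minimization, Diffusion process, Discrete observations, Minimax rates.

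\section{Introduction}

Many functional data sets in biology, physics and finance consist of trajectories that are well described by diffusion processes. These trajectories are recorded at finitely many times. The accuracy of a statistical procedure therefore depends on both the number of trajectories and the number of recordings per trajectory. This paper determines how the two enter supervised classification.

We consider a label $Y\in\{1,\ldots,K\}$ and a path $X$ that solves
\begin{equation}\label{eq:model}
dX_t=b_Y(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\in[0,1],\quad X_0=0,
\end{equation}
where the Brownian motion $W$ is independent of $Y$. The drifts, the function $\sigma$ and the law of $Y$ are unknown. From $N$ labelled paths observed with time step $1/n$, we want to predict the label of a new path observed on the same grid.

\citet{DE25} minimize the empirical $L_2$ risk over score functions built from splines. Assume that $n\gtrsim N$ and that the drifts and $\sigma^2$ are $\beta$-H\"older. Their Theorem~3.1, in the form used for their Corollary~4.1, bounds the excess $L_2$ risk by
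\begin{equation}\label{eq:old}
N^{-2\beta/(2\beta+1)}+n^{-1},
\end{equation}
up to logarithmic factors. The excess misclassification risk is then at most the square root of this quantity. We replace these bounds by the minimax rates in $(N,n)$, with no relation imposed between $N$ and $n$.

\subsection{Related works}

Classification in Model~\eqref{eq:model} was studied by \citet{Cadre}, \citet{DDM20} and \citet{DDET24}. For two classes and high-frequency data, \citet{E25} studies the minimax optimality of the rate $N^{-\beta/(2\beta+1)}$. \citet{ZFL26} treat multidimensional diffusions with neural networks. Their bound on the misclassification risk contains the same discretization term $n^{-1/2}$ as the square root of~\eqref{eq:old}.

Faster rates are available when the classes are separated. They were obtained by \citet{GGM20} in the white noise model, by \citet{DE25} and \citet{E26} in Model~\eqref{eq:model} with $\sigma\equiv1$, and by \citet{MR26} for Ornstein--Uhlenbeck paths. All these works compare a procedure with the Bayes classifier of the continuous path, and assume continuous or high-frequency observation. To our knowledge, the optimal dependence on $n$ was not known. Critical sampling frequencies are known in other functional models; see \citet{CY11} and \citet{WSCL21}.

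Two further lines of work are close to our proofs. For reflected diffusions observed at a fixed step, \citet{GHR04} and \citet{NS17} control the transition density by weak norms of the coefficients. We use this idea for the conditional law of the label, on the whole line and uniformly in the step. Next, integrals $\int_0^1 f(X_s)ds$ with $f$ of regularity $\alpha$ can be approximated from the grid at the rate $n^{-(1+\alpha)/2}$ \citep{Gan15,AC18,Alt21}. This accounts for the exponent $\min(\beta,2)$ below. The exponent $\min(\beta/2,2)$ requires a different argument.

\subsection{Main contribution}

We allow any number of classes, unbounded drifts and an unknown diffusion coefficient. We make no margin assumption. Our results are the following.

\begin{enumerate}
\item[i)] The minimax excess $L_2$ risk is of exact order $N^{-2\beta/(2\beta+1)}+n^{-\min(\beta,2)}$ (Theorem~\ref{thm:main}). Hence the term $n^{-1}$ in~\eqref{eq:old} is optimal only for $\beta=1$.

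\item[ii)] The minimax excess misclassification risk is of order $N^{-\beta/(2\beta+1)}+n^{-\min(\beta/2,2)}$, up to a power of $\log n$ in the second term when $\beta>2$ (Theorem~\ref{thm:main}). For $\beta>2$, the second term is polynomially smaller than the square root of its $L_2$ counterpart.

\item[iii)] Relative to the Bayes classifier of the discrete observations, the minimax excess misclassification risk is of exact order
\[
\min\left\{N^{-\beta/(2\beta+1)},\; n^{1/(4\beta+6)}N^{-(\beta+1)/(2\beta+3)}\right\}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). This includes the case of a fixed $n$.

\item[iv)] A penalized empirical risk minimizer (E.R.M.) attains all the upper bounds without knowing $\beta$ (Theorem~\ref{thm:adaptive}).
\end{enumerate}

\subsection{Outline of the paper}

Section~\ref{sec:model} states the assumptions. Section~\ref{sec:erm} defines the procedure and bounds its estimation error. Section~\ref{sec:rates} gives the minimax rates, Section~\ref{sec:adaptive} treats adaptation, and Section~\ref{sec:discussion} lists the remaining questions. All proofs are in the Appendix.

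\paragraph*{Notations.}
We write $[K]=\{1,\ldots,K\}$, $\Delta=1/n$ and $t_i=i\Delta$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the cardinality of a finite set. The density of $\mathcal N(0,t)$ is $\varphi_t$. For $f:\R\to\R$, we set
\[
If(x)=\int_0^xf(z)\,dz,\qquad \|f\|_*=\sup_{x\in\R}e^{-|x|}|f(x)|,\qquad \|f\|_{(n)}=\min\left\{\|f\|_*,\sqrt n\,\|If\|_*\right\}.
\]
The positive constants $c,C$, and those implicit in $\asymp$, depend only on $K$ and on the parameters $\beta,L$ introduced below.

\section{Model and assumptions}\label{sec:model}

We first describe the data and the parameter set, and then the risks.

\subsection{Multiclass setup for S.D.E. paths}

Let $K\geq2$ and $N,n\geq1$. The parameter of Model~\eqref{eq:model} is $\vartheta=(\p,b_1,\ldots,b_K,\sigma^2)$, where $p_k=\P(Y=k)$. The observed feature is $\bar X=(X_{t_0},\ldots,X_{t_n})$. The learning sample $\mathcal D_N$ consists of $N$ independent copies $(\bar X^j,Y_j)$ of $(\bar X,Y)$. A classifier $g$ has risk $R(g)=\P(g(X)\neq Y)$. An empirical procedure may use only $\mathcal D_N$ and $\bar X$.

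\subsection{Main assumptions}

Let $\beta\geq1$, $L\geq1$ and $r=\lceil\beta\rceil-1$. We denote by $\Sigma(\beta,L)$ the set of $L$-Lipschitz functions $f$ such that $|f(0)|\leq L$, $\|f^{(j)}\|_\infty\leq L$ for $1\leq j\leq r$, and
\[
|f^{(r)}(x)-f^{(r)}(y)|\leq L|x-y|^{\beta-r},\qquad x,y\in\R.
\]
Up to a change of $L$, the bounds on the derivatives follow from the other conditions by interpolation.

\begin{assumption}\label{ass:main}
The weights $p_k$ are positive, the functions $b_1,\ldots,b_K,\sigma^2$ belong to $\Sigma(\beta,L)$, and $L^{-1}\leq\sigma^2\leq L$.
\end{assumption}

We write $\cM=\cM(\beta,L)$ for the set of such parameters. This is the setting of Corollary~4.1 of \citet{DE25}, with $\beta$ the smaller of their two smoothness indices. We need neither Novikov's condition nor a uniform lower bound on the weights.

\subsection{The square loss and the two Bayes classifiers}

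Let $\P_k$ be the law of the path in class $k$, and let $\P_0$ be its law when the drift is zero. Put
\[
m=\frac1{\sigma^2},\qquad \theta_k=\frac{b_k}{\sigma^2},\qquad V_k=\frac{\theta_k'+\theta_k^2}{2m}.
\]
Since the drifts grow at most linearly, these laws are equivalent \citep[Chapter~7]{LS01}. The formulas of Girsanov and It\^o--Tanaka give
\begin{equation}\label{eq:girsanov}
\cL_k:=\frac{d\P_k}{d\P_0}=\exp\left(I\theta_k(X_1)-\int_0^1V_k(X_s)\,ds\right).
\end{equation}
The likelihood ratio of $\bar X$ is $\bar\cL_k=\E_0[\cL_k\mid\bar X]$, a product of ratios of transition densities. The conditional probabilities of class $k$ given $X$ and given $\bar X$ are
\[
\pi_k=\frac{p_k\cL_k}{\sum_lp_l\cL_l},\qquad \bar\pi_k=\frac{p_k\bar\cL_k}{\sum_lp_l\bar\cL_l}.
\]
We write $\bar\pi_\vartheta$ for the vector $(\bar\pi_k)_k$ when the parameter matters.

A score function $\h=(h^1,\ldots,h^K)$ defines the classifier $g_\h=\argmax_kh^k$. Its $L_2$ risk is
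\[
R_2(\h)=\sum_{k=1}^K\E\left[\left(2\one_{\{Y=k\}}-1-h^k(X)\right)^2\right].
\]
Among functions of $X$, the two risks are minimized by $\h^*=2\pi-1$ and $g^*=g_{\h^*}$. Among functions of $\bar X$, they are minimized by $\h_n^*=2\bar\pi-1$ and $g_n^*=g_{\h_n^*}$. Thus
\begin{equation}\label{eq:split}
R(\w g)-R(g^*)=\left[R(\w g)-R(g_n^*)\right]+\left[R(g_n^*)-R(g^*)\right],
\end{equation}
and likewise for $R_2$. Both terms are nonnegative. We call them the estimation error and the discretization error. The inequality of \citet{Zhang} states that
\begin{equation}\label{eq:zhang}
R(g_\h)-R(g^*)\leq\left(\frac{R_2(\h)-R_2(\h^*)}{2}\right)^{1/2}.
\end{equation}
If $\h$ is a function of $\bar X$, it also holds with $(g_n^*,\h_n^*)$ in place of $(g^*,\h^*)$.

\section{E.R.M. procedure}\label{sec:erm}

We keep the empirical $L_2$ criterion of \citet{DE25}, but we change the score functions. Theirs rest on an Euler approximation of $\log\cL_k$. Ours are the exact conditional probabilities $\bar\pi_\vartheta$.

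\subsection{Set of score functions}

The key fact is that $\bar\pi_\vartheta$ is insensitive to oscillations of the coefficients at scales below $n^{-1/2}$. For $\vartheta,\tilde\vartheta\in\cM$, let
\[
\delta_n(\vartheta,\tilde\vartheta)=\left|\sqrt{\p}-\sqrt{\tilde\p}\right|+\sum_{k=1}^K\|\theta_k-\tilde\theta_k\|_{(n)}+\|m-\tilde m\|_{(n)},
\]
where the square roots are taken coordinatewise.

\begin{prop}\label{prop:stability}
For all $n\geq1$ and $\vartheta,\tilde\vartheta\in\cM$,
\[
\E_\vartheta\left|\bar\pi_\vartheta(\bar X)-\bar\pi_{\tilde\vartheta}(\bar X)\right|^2\leq C\,\delta_n(\vartheta,\tilde\vartheta)^2.
\]
\end{prop}

The constant does not depend on $n$. This cannot be obtained from a distance between the two laws of $\bar X$, because these laws may become singular as $n\to\infty$ when $m\neq\tilde m$. The proof uses a cancellation between the classes, which share the same $\sigma$.

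We now define
\begin{equation}\label{eq:rho}
D_{N,n}=\min\left\{N^{1/(2\beta+1)},\,(Nn)^{1/(2\beta+3)}\right\},\qquad \rho_{N,n}=\frac{D_{N,n}}N.
\end{equation}
The first term achieves the minimum exactly when $n\geq N^{2/(2\beta+1)}$.

\begin{prop}\label{prop:net}
There is a finite set $\mathcal T\subset\cM$ with $\log|\mathcal T|\leq CD_{N,n}$ such that every $\vartheta\in\cM$ satisfies $\min_{\tilde\vartheta\in\mathcal T}\delta_n(\vartheta,\tilde\vartheta)^2\leq C\rho_{N,n}$.
\end{prop}

Our set of score functions is ${\bf H}_{\beta,L}=\{2\bar\pi_{\tilde\vartheta}-1:\tilde\vartheta\in\mathcal T\}$.

\subsection{Procedure}

We define $\w g=g_{\w\h}$, where
\[
\w\h\in\argmin_{\h\in{\bf H}_{\beta,L}}\w R_2(\h),\qquad \w R_2(\h)=\frac1N\sum_{j=1}^N\sum_{k=1}^K\left(2\one_{\{Y_j=k\}}-1-h^k(\bar X^j)\right)^2.
\]
The weights are fitted together with the coefficients, so a single sample is enough.

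\subsection{A general risk bound}

\begin{theo}\label{thm:upper}
Under Assumption~\ref{ass:main}, for all $N,n\geq1$,
\[
\E\left[R_2(\w\h)-R_2(\h_n^*)\right]\leq C\rho_{N,n},\qquad \E\left[R(\w g)-R(g_n^*)\right]\leq C\rho_{N,n}^{1/2}.
\]
\end{theo}

The bound has no discretization term. For fixed $n$, the rate $\rho_{N,n}^{1/2}$ is of order $N^{-(\beta+1)/(2\beta+3)}$, as if the coefficients had one more derivative.

\section{Rates of convergence}\label{sec:rates}

We determine the order of each term in~\eqref{eq:split} and then combine them. Infima are taken over all empirical procedures. All lower bounds are proved with $\sigma\equiv1$ and bounded drifts, so they also hold when $\sigma\equiv1$ is known.

\subsection{Estimation error}

Theorem~\ref{thm:upper} is optimal at every sampling frequency.

\begin{theo}\label{thm:lower}
For all $N,n\geq1$,
\[
\inf_{\tilde g}\sup_{\vartheta\in\cM}\E\left[R(\tilde g)-R(g_n^*)\right]\geq c\rho_{N,n}^{1/2},\qquad \inf_{\tilde\h}\sup_{\vartheta\in\cM}\E\left[R_2(\tilde\h)-R_2(\h_n^*)\right]\geq c\rho_{N,n}.
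\]
\end{theo}

\subsection{Discretization error}

Set $\Lambda_n=1$ if $\beta\leq2$ and $\Lambda_n=\log^{27}(en)$ if $\beta>2$. We have not optimized this exponent.

\begin{theo}\label{thm:discr}
For all $n\geq1$,
\begin{gather}
\sup_{\vartheta\in\cM}\left[R_2(\h_n^*)-R_2(\h^*)\right]\asymp n^{-\min(\beta,2)},\label{eq:discr2}\\
c\,n^{-\min(\beta/2,2)}\leq\sup_{\vartheta\in\cM}\left[R(g_n^*)-R(g^*)\right]\leq C\Lambda_n\,n^{-\min(\beta/2,2)}.\label{eq:discr01}
\end{gather}
\end{theo}

Combining~\eqref{eq:zhang} with~\eqref{eq:discr2} never gives a better order than $n^{-1}$. The gain in~\eqref{eq:discr01} comes from a link between two quantities. If the grid loses much information on a log-likelihood ratio, then this ratio has a spread-out law, and it is rarely close to the decision threshold.

\subsection{Minimax rates}

We can now state the main result, for the criteria used by \citet{DE25}.

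\begin{theo}\label{thm:main}
Let $K\geq2$, $\beta\geq1$ and $L\geq1$. For all $N,n\geq1$,
\[
\inf_{\tilde\h}\sup_{\vartheta\in\cM}\E\left[R_2(\tilde\h)-R_2(\h^*)\right]\asymp N^{-\frac{2\beta}{2\beta+1}}+n^{-\min(\beta,2)},
\]
and
\[
c\left(N^{-\frac{\beta}{2\beta+1}}+n^{-\min(\frac\beta2,2)}\right)\leq\inf_{\tilde g}\sup_{\vartheta\in\cM}\E\left[R(\tilde g)-R(g^*)\right]\leq C\left(N^{-\frac{\beta}{2\beta+1}}+\Lambda_n n^{-\min(\frac\beta2,2)}\right).
\]
The upper bounds hold for $\w\h$ and $\w g$.
\end{theo}

It follows that the $L_2$ rate $N^{-2\beta/(2\beta+1)}$ is attainable if and only if $n\gtrsim N^{\max(2,\beta)/(2\beta+1)}$. For the classification rate $N^{-\beta/(2\beta+1)}$, the threshold is $N^{\max(2,\beta/2)/(2\beta+1)}$, up to logarithms when $\beta>2$. For instance, $N^{2/5}$ recordings per path suffice when $\beta=2$, and about $N^{2/9}$ when $\beta=4$. A discretization term $n^{-1/2}$ would call for $N^{4/5}$ and $N^{8/9}$ recordings.

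\section{Adaptive E.R.M. classifier}\label{sec:adaptive}

The set ${\bf H}_{\beta,L}$ depends on $\beta$. We remove this dependence by penalization, as \citet[Section~5]{DE25} do for their spline dimensions. Fix $\bar\beta\geq1$, and let $\mathcal B$ be the set of points $1+j/\log(eN)$, $j=0,1,\ldots$, that lie in $[1,\bar\beta]$. Define
\[
(\w\beta,\w\h_{\rm ad})\in\argmin_{\beta'\in\mathcal B,\ \h\in{\bf H}_{\beta',2L}}\left\{\w R_2(\h)+\frac{64}N\left(\log|{\bf H}_{\beta',2L}|+\log|\mathcal B|\right)\right\}.
\]

\begin{theo}\label{thm:adaptive}
For every $\beta\in[1,\bar\beta]$, the upper bounds of Theorems~\ref{thm:upper} and~\ref{thm:main} hold for $\w\h_{\rm ad}$ and $g_{\w\h_{\rm ad}}$, with constants that also depend on $\bar\beta$.
\end{theo}

\section{Discussion}\label{sec:discussion}

We have identified the minimax rates for the classification of diffusion paths as functions of both sample sizes. The estimation error changes regime at $n=N^{2/(2\beta+1)}$. The discretization error saturates at $n^{-2}$, from $\beta=2$ for the square loss and from $\beta=4$ for the misclassification loss.

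Several questions remain. We do not know whether $\Lambda_n$ can be removed when $\beta>2$. If $\sigma^2$ is rougher than the drifts, our upper bounds hold with the smaller index, but we do not claim that they are sharp over that narrower class. Our procedure searches a finite net and evaluates transition densities, so it is not an efficient algorithm. Finally, we have not studied separated classes. It would be interesting to find how the fast rates of \citet{E26} and \citet{MR26} depend on $n$.

\newpage
\begin{center}{\Large\bf Appendix}\end{center}
\appendix

Appendix~\ref{app:tech} collects the tools, and the later sections prove the results in the order in which they were stated. Constants may change from line to line. In Appendices~\ref{app:tech} and~\ref{app:erm}, they depend on $\beta$ only through an upper bound for it.

\section{Technical results}\label{app:tech}

\subsection{Transition densities}

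Call a pair $(\theta,m)$ of locally Lipschitz functions \emph{admissible} if
\[
L_1^{-1}\leq m\leq L_1,\qquad |m'|\leq L_1,\qquad |\theta(x)|+|\theta'(x)|\leq L_1(1+|x|).
\]
We choose $L_1=L_1(L)$ so that all pairs $(\theta_k,m)$ arising from $\cM$ are admissible. Admissible pairs form a convex set. The function $U=(\theta'+\theta^2)/2$ satisfies $-C(1+|x|)\leq U(x)\leq C(1+x^2)$.

Consider the diffusion with drift $\theta/m$ and diffusion coefficient $m^{-1/2}$, started at $x$. Its martingale part has bounded volatility. Gronwall's lemma and the exponential martingale inequality therefore give, for $0\leq s<s+t\leq1$,
\begin{equation}\label{eq:moments}
\E\exp\Big(c\sup_{u\leq1}X_u^2\Big)+\E\exp\Big(\frac ct\sup_{s\leq u\leq s+t}|X_u-X_s|^2\Big)\leq Ce^{Cx^2}.
\end{equation}
Write its transition density as
\begin{equation}\label{eq:pq}
\mathsf p_t(x,y)=e^{I\theta(y)-I\theta(x)}\,q_t(x,y)\,m(y),
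\end{equation}
and let $q^0$ be the kernel $q$ of the pair $(0,m)$. We use the following classical facts \citep[Section~4.11]{IM74}. The kernel $q$ is positive, continuous and symmetric. It is the kernel of a self-adjoint contraction semigroup $e^{-tH}$ on $L^2(m\,dx)$. For $j\geq0$, the function $u=\partial_t^jq_t(x,\cdot)$ has a locally Lipschitz derivative and solves
\begin{equation}\label{eq:pde}
\tfrac12u''=m\,\partial_tu+Uu.
\end{equation}

Put $w_t(x,y)=1+x^2+y^2+(x-y)^2/t$. For functions $A,B$ of $(t,x,y)$, we write $A\preceq B$ if, for every $\eps>0$,
\[
|A|\leq C_\eps\,e^{\eps w_t(x,y)}B\qquad\text{on }(0,1]\times\R^2,
\]
with $C_\eps$ depending only on $\eps$ and $L_1$. This relation is transitive and stable under products. Finally, let $\phi=I\sqrt m$ and $d=d(x,y)=|\phi(y)-\phi(x)|$, so that $d\asymp|x-y|$.

\begin{lemme}\label{lem:gauss}
For $0<t\leq2$,
\begin{equation}\label{eq:gauss}
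c\,e^{-C|x-y|-Ct(x^2+y^2)}\leq\sqrt t\,e^{d^2/(2t)}q_t(x,y)\leq Ce^{C(|x|+|y|)}.
\end{equation}
Moreover $q\preceq q^0$. There are also $\eps_0,C>0$ such that, for $0\leq\eps\leq\eps_0$ and $0<s<t\leq1$,
\begin{equation}\label{eq:bridge}
\int q_s(x,z)\,q_{t-s}(z,y)\,e^{\eps w_s(x,z)+\eps w_{t-s}(z,y)}\,dz\leq Ce^{C\eps w_t(x,y)}q_t(x,y).
\end{equation}
\end{lemme}

\begin{proof}
We use the bridge representation of \citet{DF86}. When $\theta=0$, the process $\phi(X)$ has unit diffusion coefficient and a bounded drift $\mu$. By Girsanov's formula and~\eqref{eq:girsanov}, for almost every $y$,
\[
q_t(x,y)=\frac{\varphi_t(d)}{\sqrt{m(y)}}\,\E e^{A},\qquad A=\int_0^t\mu(Z_s)\,dZ_s-\int_0^t\Big(\frac{\mu^2}2+\frac Um\circ\phi^{-1}\Big)(Z_s)\,ds,
\]
where $Z$ is a Brownian bridge from $\phi(x)$ to $\phi(y)$ of duration $t$. Write $Z_s$ as its mean plus $\sqrt t\,\mathsf b_{s/t}$, with $\mathsf b$ a standard bridge. The variable $\Xi=\sup|\mathsf b|+\int_0^1|\mathsf b_u|(1-u)^{-1}du$ has Gaussian tails, by Fernique's theorem. We have $dZ_s=dB_s+(\phi(y)-Z_s)(t-s)^{-1}ds$ for a Brownian motion $B$, and the second term has total variation at most $d+\sqrt t\,\Xi$. Hence
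\[
-C\left(1+|x-y|+\Xi^2+t(x^2+y^2)\right)\leq A-\int_0^t\mu(Z_s)\,dB_s\leq C(1+|x|+|y|+\Xi).
\]
Jensen's inequality gives the lower bound in~\eqref{eq:gauss}, and the Cauchy--Schwarz inequality gives the upper bound. Both extend to all $y$ by continuity. The term $t(x^2+y^2)$ is absent when $\theta=0$. Thus $q\leq Ce^{C(|x|+|y|)}q^0$, and so $q\preceq q^0$.

Take $\eps=\eps_0$ small. By~\eqref{eq:gauss} and $z^2\leq2x^2+2(x-z)^2/s$, the integrand in~\eqref{eq:bridge} is at most $Ce^{C(x^2+y^2)}\varphi_{Cs}(z-x)\varphi_{C(t-s)}(y-z)$. Its integral is at most $Ce^{C(x^2+y^2)}t^{-1/2}\leq Ce^{Cw_t}q_t$. For smaller $\eps$, apply Jensen's inequality to the power $\eps/\eps_0$ under the probability measure $q_s(x,z)q_{t-s}(z,y)m(z)\,dz/q_t(x,y)$.
\end{proof}

\begin{lemme}\label{lem:deriv}
For $i,j\in\{0,1\}$, we have $t^{j+i/2}\partial_t^j\partial_y^iq\preceq q$. In addition, for $t\leq1$ and $0<\delta\leq1/4$,
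\begin{equation}\label{eq:gaussderiv}
t^{j+i/2}\left|\partial_t^j\partial_y^iq_t(x,y)\right|\leq C_\delta\,t^{-1/2}e^{C(|x|+|y|)}e^{-(1-3\delta)d^2/(2t)}.
\end{equation}
\end{lemme}

\begin{proof}
We use analyticity in time, in the manner of \citet{Dav97}. The formula
\[
q_\zeta(x,y)=\big\langle q_{t/8}(x,\cdot),e^{-(\zeta-t/4)H}q_{t/8}(y,\cdot)\big\rangle_{L^2(m)}
\]
extends $q$ holomorphically to the disc $|\zeta-t|\leq\delta t$. There its modulus is at most $(q_{t/4}(x,x)q_{t/4}(y,y))^{1/2}$, hence at most $M:=Ct^{-1/2}e^{C(|x|+|y|)}$. On the real diameter, it is at most $Me^{-(1-\delta)d^2/(2t)}$.

Within a distance $c_\delta t$ of the centre, the harmonic measure of the diameter in each half-disc exceeds $1-\delta$. Since $\log|q_\zeta|$ is subharmonic, $|q_\zeta|\leq Me^{-(1-2\delta)d^2/(2t)}$ on this smaller disc. Cauchy's estimates give the same bound, times $C_\delta$, for $t^j\partial_t^jq$ with $j\leq2$.

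For the space derivative, combine~\eqref{eq:pde} with $|u'(y)|\leq t^{-1/2}\sup|u|+t^{1/2}\sup|u''|$, where the suprema are over $|z-y|\leq\sqrt t$. On this interval, $d(x,z)^2\geq(1-\delta)d(x,y)^2-C_\delta t$. This proves~\eqref{eq:gaussderiv}.

By~\eqref{eq:gauss}, the right-hand side of~\eqref{eq:gaussderiv} is at most $C_\delta e^{C(|x|+|y|)+C(\delta+t)w_t}q_t$. Given $\eps\leq\eps_0$, we can therefore choose $\delta$ and $\tau>0$ so that it is at most $C_\eps e^{\eps w_t}q_t$ for $t\leq\tau$. For $t>\tau$, the semigroup property gives
\[
\partial_t^j\partial_y^iq_t(x,y)=\int q_{t-\tau}(x,z)\,(\partial_t^j\partial_y^iq)_\tau(z,y)\,m(z)\,dz.
\]
By~\eqref{eq:bridge}, its modulus is at most $C_\eps e^{C\eps w_t}q_t$, with $C$ independent of $\eps$. Since $\eps$ is arbitrary, the first claim follows.
\end{proof}

The bound~\eqref{eq:gaussderiv} justifies the integrations by parts and the differentiations under the integral sign in the next two lemmas. For kernels $k,k'$ and a function $f$, define
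\[
[k,f,k']_t(x,y)=\int_0^t\!\!\int k_s(x,z)f(z)k'_{t-s}(z,y)\,dz\,ds.
\]

\begin{lemme}\label{lem:duhamel}
For two admissible pairs $(\theta,m)$ and $(\tilde\theta,\tilde m)$,
\begin{equation}\label{eq:duhamel}
q-\tilde q=[q,\tilde U-U,\tilde q]+\partial_t[q,\tilde m-m,\tilde q].
\end{equation}
Along the segment joining them, parametrized by $\lambda\in[0,1]$, the kernel is continuously differentiable in $\lambda$, and
\begin{equation}\label{eq:dlambda}
\partial_\lambda q=-[q,\partial_\lambda U,q]-\partial_t[q,\partial_\lambda m,q].
\end{equation}
\end{lemme}

\begin{proof}
Let $u=q_s(x,\cdot)$ and $v=\tilde q_{t-s}(\cdot,y)$. Let $\dot u,\dot v$ be the time derivatives of the two kernels at $s$ and $t-s$. By~\eqref{eq:pde} and integration by parts,
\begin{align*}
\frac d{ds}\int muv&=\int(\tilde U-U)uv+\int(\tilde m-m)u\dot v,\\
\frac d{ds}\int\tilde muv&=\int(\tilde U-U)uv+\int(\tilde m-m)\dot uv.
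\end{align*}
We have $\int muv\to\tilde q_t(x,y)$ as $s\to0$, and $\int\tilde muv\to q_t(x,y)$ as $s\to t$. Integrate the first identity over $(0,t/2)$ and the second over $(t/2,t)$. With $f=\tilde m-m$, we get
\[
q_t-\tilde q_t=[q,\tilde U-U,\tilde q]_t+\int fuv\,\Big|_{s=t/2}+\int_0^{t/2}\!\!\int fu\dot v+\int_{t/2}^t\int f\dot uv.
\]
The last three terms add up to $\partial_t[q,f,\tilde q]$, as one sees by splitting the time integral at $t/2$ before differentiating. This is~\eqref{eq:duhamel}.

Together with~\eqref{eq:gaussderiv}, it shows that $q$ is continuous in $\lambda$. So is $\partial_tq$, by Vitali's theorem applied to the holomorphic extensions. Dominated convergence in~\eqref{eq:duhamel} then gives~\eqref{eq:dlambda}.
\end{proof}

\begin{lemme}\label{lem:score}
The following bounds hold along the segment of Lemma~\ref{lem:duhamel}.
\begin{enumerate}
\item[(a)] If $\tilde m=m$, then $\partial_\lambda\log\mathsf p_t\preceq\|I(\tilde\theta-\theta)\|_*$.
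\item[(b)] If $\tilde\theta=\theta$, then $\partial_\lambda\log(q_t/q_t^0)\preceq t\nu$, where $\nu=\min\{\|\tilde m-m\|_*,\,t^{-1/2}\|I(\tilde m-m)\|_*\}$.
\end{enumerate}
\end{lemme}

\begin{proof}
Factors of order $e^{C|z|}$ are harmless in~\eqref{eq:bridge}, because $e^{C|z|}\leq C_\eps e^{\eps w_s(x,z)}$.

(a) Let $G=I(\tilde\theta-\theta)$, and let $\theta_\lambda,U,q$ refer to the current point of the segment. By~\eqref{eq:pq} and~\eqref{eq:dlambda},
\[
\partial_\lambda\log\mathsf p_t(x,y)=G(y)-G(x)-[q,\tfrac12G''+\theta_\lambda G',q]/q.
\]
With $u=q_s(x,\cdot)$ and $v=q_{t-s}(\cdot,y)$, integration by parts and~\eqref{eq:pde} give
\[
\int(\tfrac12G''+\theta_\lambda G')uv=\int G\left(u'v'+2Uuv-(\theta_\lambda uv)'\right)+\int Gm\,(\dot uv+u\dot v).
\]
By Lemma~\ref{lem:deriv} and~\eqref{eq:bridge}, the first term is $\preceq\|G\|_*(s(t-s))^{-1/2}q_t$, uniformly in $s$. Its integral over $(0,t)$ is thus $\preceq\|G\|_*q_t$.

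In the second term, write $\dot uv+u\dot v$ as $\partial_s(uv)+2u\dot v$ for $s<t/2$, and as $-\partial_s(uv)+2\dot uv$ for $s>t/2$. The total derivatives integrate to values or limits of $\int Gmuv$, which are $\preceq\|G\|_*q_t$. The remaining time derivatives are taken at times larger than $t/2$. They give terms $\preceq t^{-1}\|G\|_*q_t$, integrated over intervals of length $t/2$. This proves (a).

(b) Say that a symmetric kernel $k$ has order $\gamma$ relative to $q$ if $t^{j+i/2}\partial_t^j\partial_y^ik\preceq t^\gamma q$ for $i,j\in\{0,1\}$. Let $k,k'$ have orders $\gamma,\gamma'\geq0$, and write
\[
[k,f,k']_t=t\int_0^1\!\!\int k_{ta}(x,z)f(z)k'_{t(1-a)}(z,y)\,dz\,da.
\]
Under the integral, $t\partial_t$ replaces a kernel $k_s$ by $s\partial_sk_s$. A space derivative costs a factor $(ta)^{-1/2}$ or $(t(1-a))^{-1/2}$, which is integrable in $a$. Hence~\eqref{eq:bridge} gives
\begin{equation}\label{eq:calculus}
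t^{j+i/2}\partial_t^j\partial_y^i[k,f,k']\preceq\|f\|_*\,t^{1+\gamma+\gamma'}q,\qquad \partial_t[k,f,k']\preceq\|If\|_*\,t^{\gamma+\gamma'-1/2}q.
\end{equation}
The second bound follows after one integration by parts in $z$. The same statements hold relative to $q^0$.

By Lemmas~\ref{lem:gauss} and~\ref{lem:deriv}, both $q$ and $q^0$ have order $0$ relative to $q^0$. By~\eqref{eq:duhamel}, $q-q^0=-[q,U,q^0]$. So $q-q^0$ has order $1$ relative to $q^0$, by~\eqref{eq:calculus}. Now take $f=\tilde m-m$, $J=\partial_t[q,f,q]$ and $J^0=\partial_t[q^0,f,q^0]$. Then~\eqref{eq:calculus} yields $J\preceq\nu q$ and
\[
J-J^0=\partial_t[q-q^0,f,q]+\partial_t[q^0,f,q-q^0]\preceq t\nu q^0.
\]
We conclude from~\eqref{eq:dlambda} that
\[
\partial_\lambda\log\frac q{q^0}=\frac{J^0-J}{q^0}+\frac Jq\cdot\frac{q-q^0}{q^0}\preceq t\nu.\qedhere
\]
\end{proof}

\subsection{Small perturbations of Brownian motion}\label{app:bm}

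All lower bounds use the submodel
\begin{equation}\label{eq:submodel}
\sigma\equiv1,\qquad b_1=b=G',\qquad b_2=\dots=b_K=0,
\end{equation}
where $b$ is smooth with bounded derivatives and $\|b\|_\infty\leq1$. Here $\P_0$ is the Wiener measure, and $\|\cdot\|_r$ is the norm of $L^r(\P_0)$. We write $\cL=\cL_1$, $\bar\cL=\bar\cL_1$ and $T_G=\E_0[\int_0^1b(X_s)dX_s\mid\bar X]$.

\begin{lemme}\label{lem:bm}
We have $T_G=\sum_{i=1}^ns_G(X_{t_{i-1}},X_{t_i})$, with
\begin{equation}\label{eq:sG}
s_G(x,y)=2G(y)-\E\left[G(\max Z)+G(\min Z)\right],
\end{equation}
where $Z$ is a Brownian bridge from $x$ to $y$ of duration $\Delta$. Moreover,
\begin{gather}
\|T_G\|_4\leq C\min\{\|b\|_\infty,\sqrt n\|G\|_\infty\},\qquad \|T_G\|_2\leq C\min\{\|b\|_{L^2(\R)},\sqrt n\|G\|_{L^2(\R)}\},\label{eq:Tbounds}\\
\|\bar\cL-1-T_G\|_2\leq\Big\|\cL-1-\int_0^1b(X_s)\,dX_s\Big\|_2\leq C\|b\|_\infty^2.\label{eq:linear}
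\end{gather}
\end{lemme}

\begin{proof}
The expected occupation density of $Z$ at $z$ is
\[
o(z)=\frac{\int_0^\Delta\varphi_s(z-x)\varphi_{\Delta-s}(y-z)\,ds}{\varphi_\Delta(y-x)}=\frac{\int_{|z-x|+|z-y|}^\infty\varphi_\Delta(u)\,du}{\varphi_\Delta(y-x)},
\]
since the two numerators have the same Laplace transform in $\Delta$. By the reflection principle, $o'(z)=-2\P(\max Z>z)$ for $z>x\vee y$, and $o'(z)=2\P(\min Z<z)$ for $z<x\wedge y$. Between $x$ and $y$, $o'=0$. It\^o's formula gives
\[
\E\int_0^\Delta G'(Z_s)\,dZ_s=G(y)-G(x)-\tfrac12\int G''o=G(y)-G(x)+\tfrac12\int G'o'=s_G(x,y).
\]

The terms $s_G(X_{t_{i-1}},X_{t_i})$ are martingale differences bounded by $4\|G\|_\infty$. Burkholder's inequality gives $\|T_G\|_4\leq C\sqrt n\|G\|_\infty$. The variable $X_{t_i}$ and the two extrema of $X$ on $[t_{i-1},t_i]$ have densities bounded by $Ct_i^{-1/2}$. Hence $\|T_G\|_2^2\leq C\|G\|_{L^2}^2\sum_it_i^{-1/2}\leq Cn\|G\|_{L^2}^2$. The bounds in terms of $b$ hold for the stochastic integral, and so for its conditional expectation.

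Finally, let $(\cL_{(s)})$ be the density process. Then $\cL-1-\int b(X_s)dX_s=\int(\cL_{(s)}-1)b(X_s)dX_s$ and $\E_0(\cL_{(s)}-1)^2\leq e^{\|b\|_\infty^2}-1$. This gives~\eqref{eq:linear}.
\end{proof}

With uniform weights in~\eqref{eq:submodel}, every classifier satisfies
\begin{equation}\label{eq:riskTV}
K(1-R(g))=1+\E_0\left[(\cL-1)\one_{\{g=1\}}\right]\leq1+\tfrac12\|\cL-1\|_1,
\end{equation}
with equality for $g^*$. For functions of $\bar X$, the same holds with $\bar\cL$ and $g_n^*$. We will also use H\"older's inequality in the form $\|T\|_1\geq\|T\|_2^3/\|T\|_4^2$.

\subsection{An oracle inequality}

The next lemma is a standard complexity-regularization bound \citep{Barron}. Put $\cE(\h)=R_2(\h)-R_2(\h_n^*)$.

\begin{lemme}\label{lem:oracle}
Let $(\h_a)$ be a finite family of functions of $\bar X$ such that each $(\h_a+1)/2$ is a probability vector. Let $(x_a)$ satisfy $\sum_ae^{-x_a}\leq1$. If $\w a$ minimizes $\w R_2(\h_a)+64x_a/N$, then
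\[
\E\,\cE(\h_{\w a})\leq2\min_a\left\{\cE(\h_a)+64x_a/N\right\}.
\]
\end{lemme}

\begin{proof}
Let $\xi$ be the loss of $\h_a$ minus the loss of $\h_n^*$ on one observation. Both losses lie in $[0,8]$. Hence $|\xi|\leq8$, $\E\xi=\cE(\h_a)=\E|\h_a-\h_n^*|^2$, and $\E\xi^2\leq32\,\cE(\h_a)$. Since $e^u\leq1+u+u^2$ for $|u|\leq1$, we get $\E e^{-\xi/64}\leq e^{-\cE(\h_a)/128}$. With $\w\cE=\w R_2-\w R_2(\h_n^*)$, it follows that
\[
\E\sum_a\exp\left(\frac N{64}\Big(\tfrac12\cE(\h_a)-\w\cE(\h_a)\Big)-x_a\right)\leq1.
\]
Keep the term $a=\w a$ and apply Jensen's inequality. This gives $\frac12\E\,\cE(\h_{\w a})\leq\E[\w\cE(\h_{\w a})+64x_{\w a}/N]$. By the definition of $\w a$, the right-hand side is at most $\cE(\h_a)+64x_a/N$ for every $a$.
\end{proof}

\section{Proofs of Section~\ref{sec:erm}}\label{app:erm}

\subsection{Proof of Proposition~\ref{prop:stability}}

We pass through the intermediate model $\vartheta'$ with weights $\tilde\p$ and admissible pairs $(\tilde\theta_k,m)$.

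\paragraph*{Change of weights and drifts.}
Let $f_k$ and $f_k'$ be the densities of $\bar X$ for the pairs $(\theta_k,m)$ and $(\tilde\theta_k,m)$. Put $H_k^2=\int(\sqrt{f_k}-\sqrt{f_k'})^2$. The vectors $a=(\sqrt{p_kf_k})_k$ and $a'=(\sqrt{\tilde p_kf_k'})_k$ satisfy $\sqrt{\bar\pi_\vartheta}=a/|a|$ and $\sqrt{\bar\pi_{\vartheta'}}=a'/|a'|$. Therefore $|\bar\pi_\vartheta-\bar\pi_{\vartheta'}|\leq4|a-a'|/|a|$. Since $|a|^2$ is the density of $\bar X$ under $\vartheta$,
\[
\E_\vartheta|\bar\pi_\vartheta-\bar\pi_{\vartheta'}|^2\leq16\int|a-a'|^2\leq32\left|\sqrt\p-\sqrt{\tilde\p}\right|^2+32\sum_kH_k^2.
\]

We bound $H_k$ in two ways. First, $H_k^2$ is at most the Kullback divergence between the laws of the continuous paths. This divergence equals $\frac12\E_k\int_0^1((\tilde\theta_k-\theta_k)^2/m)(X_s)ds$, which is at most $C\|\tilde\theta_k-\theta_k\|_*^2$ by~\eqref{eq:moments}.

Second, join the two pairs by a segment. The Cauchy--Schwarz inequality gives
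\[
H_k^2\leq\frac14\int_0^1\E_\lambda\Big[\Big(\sum_{i=1}^n\partial_\lambda\log\mathsf p_\Delta(X_{t_{i-1}},X_{t_i})\Big)^2\Big]d\lambda.
\]
Lemma~\ref{lem:score}(a) and~\eqref{eq:moments} provide the uniform integrability needed to differentiate $\int\mathsf p_\Delta(x,y)dy=1$ in $\lambda$. The summands are thus martingale differences. By the same two bounds, each has second moment at most $C\|I(\tilde\theta_k-\theta_k)\|_*^2$. Altogether, $H_k\leq C\|\tilde\theta_k-\theta_k\|_{(n)}$.

\paragraph*{Change of diffusion coefficient.}
Along the segment from $(\tilde\theta_k,m)$ to $(\tilde\theta_k,\tilde m)$, formula~\eqref{eq:pq} gives
\[
\log\bar\cL_k=I\tilde\theta_k(X_1)+\sum_{i=1}^n\log\frac{q_\Delta}{q_\Delta^0}(X_{t_{i-1}},X_{t_i}).
\]
The vector $\bar\pi$ is a Lipschitz function of $(\log\bar\cL_k)_k$, uniformly in the weights. Lemma~\ref{lem:score}(b) therefore yields the pointwise bound
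\[
|\bar\pi_{\vartheta'}-\bar\pi_{\tilde\vartheta}|\leq C_\eps\|m-\tilde m\|_{(n)}\;\frac1n\sum_{i=1}^ne^{\eps w_\Delta(X_{t_{i-1}},X_{t_i})}.
\]
For $\eps$ small, the average is bounded in $L^2(\P_\vartheta)$ by~\eqref{eq:moments}. \qed

\subsection{Proof of Proposition~\ref{prop:net}}

We use the Kolmogorov--Tikhomirov bound. For $\gamma\geq1$, the ball of radius $B$ in the H\"older space $C^\gamma([0,1])$ is covered by at most $\exp(C(B/\eps)^{1/\gamma})$ sets of uniform diameter $\eps$. The constant depends only on an upper bound for $\gamma$ \citep[Theorem~2.7.1 and its proof]{VW96}.

On $[j,j+1]$, $j\in\mathbb Z$, the functions $\theta_k$ and $m$ have $C^\beta$ norm at most $C(1+|j|)$. Their primitives have $C^{\beta+1}$ norm at most $C(1+|j|)^2$. Cover the restrictions to $[j,j+1]$ at precision $\eps e^{|j|-1}$. The series $\sum_j((1+|j|)^2e^{-|j|})^{1/\gamma}$ converges. So the entropy at precision $\eps$ for $\|\cdot\|_*$ is at most $C\eps^{-1/\beta}$ for the functions, and at most $C\eps^{-1/(\beta+1)}$ for their primitives.

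Write $D=D_{N,n}$ and $\eps=\rho_{N,n}^{1/2}$. If $D=N^{1/(2\beta+1)}$, then $\eps=D^{-\beta}$, and we cover the functions at precision $\eps$. Otherwise $\eps/\sqrt n=D^{-\beta-1}$, and we cover the primitives at precision $\eps/\sqrt n$. In both cases the entropy is at most $CD$. Covering $\sqrt\p$ at precision $\eps$ adds at most $C\log(eN)\leq CD$. It remains to pick one element of $\cM$ in each product cell that meets $\cM$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We have $\cE(2\bar\pi_{\tilde\vartheta}-1)=4\E_\vartheta|\bar\pi_\vartheta-\bar\pi_{\tilde\vartheta}|^2$. By Propositions~\ref{prop:stability} and~\ref{prop:net}, this is at most $C\rho_{N,n}$ for some $\tilde\vartheta\in\mathcal T$. Lemma~\ref{lem:oracle} with $x_a=\log|\mathcal T|$ gives the first bound. The second follows from~\eqref{eq:zhang} and Jensen's inequality. \qed

\section{Proofs of Section~\ref{sec:rates}}

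\subsection{Proof of Theorem~\ref{thm:lower}}

By~\eqref{eq:zhang}, it suffices to prove the first bound. We use a hypercube of Assouad type in the submodel~\eqref{eq:submodel}, with uniform weights.

Let $\chi:\R\to[0,1]$ be smooth, supported in $[0,1]$ and equal to $1$ on $[1/4,3/4]$. For a small $\kappa>0$, put
\[
D=\lceil4D_{N,n}\rceil,\qquad \eta=\kappa D^{-\beta-1},\qquad \eps=\eta\min(D,\sqrt n).
\]
The constants in this proof do not depend on $\kappa$. Definition~\eqref{eq:rho} gives
\begin{equation}\label{eq:calib}
c\kappa^2\rho_{N,n}\leq\eps^2\leq\kappa^2D/N.
\end{equation}
Let $G_j(x)=\eta\chi(Dx-j+1)$ for $j\in[D]$, and $T_\omega=\sum_j\omega_jT_{G_j}$ for $\omega\in\R^D$. For a vector of signs $\omega$, consider the drift $b_\omega=\sum_j\omega_jG_j'$. For $\kappa$ small, $b_\omega\in\Sigma(\beta,L)$ and $\|b_\omega\|_\infty\leq C\kappa D^{-\beta}\leq1$. Since $2\beta\geq\beta+1$, Lemma~\ref{lem:bm} gives
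\begin{equation}\label{eq:cube}
\|T_\omega\|_4\leq C\eps,\qquad \|\bar\cL_\omega-1-T_\omega\|_2\leq C\kappa\eps,\qquad \|T_\omega\|_2\leq C\eps|\omega|/\sqrt D.
\end{equation}
By linearity, the last bound holds for every $\omega\in\R^D$. From now on, $\omega$ is uniform on $\{-1,1\}^D$.

\paragraph*{Size of the signal.}
We claim that
\begin{equation}\label{eq:signal}
\E\|T_\omega\|_2^2=\sum_{j=1}^D\sum_{i=1}^n\E_0\,s_{G_j}(X_{t_{i-1}},X_{t_i})^2\geq c\eps^2.
\end{equation}
Suppose that $n\geq2$. At least $n/2$ indices satisfy $t_{i-1}\geq1/3$, and for them the density of $X_{t_{i-1}}$ is at least $c$ on $[-2,2]$. By~\eqref{eq:sG} and time reversal, $s_G(x,y)-s_G(y,x)=2(G(y)-G(x))$. Symmetrizing in $(x,y)$, we obtain for these indices
\[
\E_0\,s_{G_j}(X_{t_{i-1}},X_{t_i})^2\geq c\iint_{[-2,2]^2}(G_j(y)-G_j(x))^2\varphi_\Delta(y-x)\,dx\,dy\geq c\,\frac{\eta^2}D\min\Big(1,\frac{D^2}n\Big).
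\]
The last step uses $\int(\chi(z+u)-\chi(z))^2dz\geq c\min(1,u^2)$ on the region $\sqrt\Delta/2\leq|y-x|\leq\sqrt\Delta$. Summing over $i$ and $j$ gives~\eqref{eq:signal}.

Suppose that $n=1$, so that $x=0$, and let $y\in[0,1]$. Then $G_j(\min Z)=0$. The density of $\max Z$ on $[y,1]$ is $2(2z-y)e^{-2z(z-y)}\leq4$. On the set $\{G_j=\eta\}$, whose length is at least $1/(2D)$, we thus have $s_{G_j}(0,y)\geq2\eta-4\eta/D\geq\eta$. This gives~\eqref{eq:signal} again.

By~\eqref{eq:cube}, \eqref{eq:signal} and H\"older's inequality on the product space, $\E\|T_\omega\|_1\geq c_1\eps$ for some constant $c_1>0$.

\paragraph*{Information in the sample.}
Let $\bar\omega=\E[\omega\mid\mathcal D_N]$, and let $\mathrm{MI}$ denote mutual information. Then
\[
\E|\bar\omega|^2\leq2\sum_j\mathrm{MI}(\omega_j;\mathcal D_N)\leq2\,\mathrm{MI}(\omega;\mathcal D_N)\leq2N\max_\omega\|\bar\cL_\omega-1\|_2^2\leq C\kappa^2D.
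\]
The first step is Pinsker's inequality, and the second uses the independence of the signs. The third bounds the information by the Kullback divergence from the model $b=0$, and the divergence of one observation by its $\chi^2$ divergence. The last uses~\eqref{eq:calib} and~\eqref{eq:cube}. By~\eqref{eq:cube}, it follows that $\E\|T_{\bar\omega}\|_1\leq C\kappa\eps$.

\paragraph*{Conclusion.}
Let $\tilde g$ be an empirical classifier. Apply~\eqref{eq:riskTV}, replace $\bar\cL_\omega-1$ by $T_\omega$, and condition on $\mathcal D_N$. We find
\[
K\,\E[R(\tilde g)-R(g_n^*)]\geq\tfrac12\E\|T_\omega\|_1-\E\,\E_0\left[T_{\bar\omega}\one_{\{\tilde g=1\}}\right]-C\kappa\eps\geq(c_1/2-C\kappa)\,\eps.
\]
Choose $\kappa$ small and use~\eqref{eq:calib}. \qed

\subsection{Proof of Theorem~\ref{thm:discr}: upper bound for the square loss}

The risks are bounded, so we may assume that $n$ exceeds a constant. Pinsker's inequality gives
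\[
R_2(\h_n^*)-R_2(\h^*)=4\E|\pi-\bar\pi|^2\leq8\,\E\log\frac{\pi_Y}{\bar\pi_Y}\leq8\sum_kp_k\,\E_k\log\frac{\cL_k}{\bar\cL_k}.
\]
In the last step we dropped $\E\log(\sum_lp_l\bar\cL_l/\sum_lp_l\cL_l)$, which is nonpositive by Jensen's inequality.

Fix $k$ and let $\xi_i=\int_{t_{i-1}}^{t_i}(V_k(X_s)-V_k(X_{t_{i-1}}))ds$. Under $\P_k$, these variables are independent given $\bar X$. Since $1/\bar\cL_k=\E_k[1/\cL_k\mid\bar X]$, formula~\eqref{eq:girsanov} gives
\[
\E_k\log\frac{\cL_k}{\bar\cL_k}=\sum_i\E_k\left[-\xi_i+\log\E_k[e^{\xi_i}\mid\bar X]\right]\leq\sum_i\E_k\left[e^{\xi_i}-1-\xi_i\right]\leq\sum_i\E_k\left[\xi_i^2e^{|\xi_i|}\right].
\]
With $\alpha=\min(\beta,2)-1\in[0,1]$, we have $|V_k(x)-V_k(y)|\leq C(1+x^2+y^2)\min(1,|x-y|^\alpha)$. By~\eqref{eq:moments} and H\"older's inequality, each term of the last sum is at most $C\Delta^{2+\alpha}$ for $n$ large. The sum is therefore at most $Cn^{-\min(\beta,2)}$. \qed

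\subsection{Proof of Theorem~\ref{thm:discr}: upper bound for the misclassification loss}

For $\beta\leq2$, the bound follows from~\eqref{eq:zhang} and the previous section. The definition of the H\"older classes gives
\begin{equation}\label{eq:nested}
\cM(\beta,L)\subset\cM(\beta',2L),\qquad 1\leq\beta'\leq\beta.
\end{equation}
So it remains to treat $\beta=2+\alpha$ with $0<\alpha\leq2$. We may assume that $n$ exceeds a constant. Let $\ell=\lceil\log n\rceil$. We call a quantity \emph{negligible} if it is at most $Cn^Ce^{-c\ell^2}$, and hence $O(n^{-2})$.

\paragraph*{Reduction.}
Multiply the drifts by $\chi(\cdot/\ell)$, where $\chi$ is now a fixed smooth function with compact support, equal to $1$ on $[-1,1]$. By~\eqref{eq:moments}, this changes the law of $(X,Y)$ by a negligible amount in total variation. The same is then true of both Bayes risks. We may thus assume that the drifts belong to $\Sigma(\beta,C)$ and are bounded by $C\ell$.

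Under $\P_k$, the process $Z=\phi(X)$ has unit diffusion coefficient and drift $\mu=(b_k/\sigma-\sigma'/2)\circ\phi^{-1}$, with $|\mu|+|\mu'|\leq C\ell$. With respect to the Brownian bridge, a bridge of $Z$ has a density proportional to $\exp(-\frac12\int(\mu'+\mu^2)(Z_s)ds)$. For durations at most $\ell^{-2}$, this density is at least $c$.

For $k\neq l$, let $S=\log(\pi_k/\pi_l)$ and $\bar S=\log(\bar\pi_k/\bar\pi_l)$. If $g^*=k$ and $g_n^*=l$, then $S\geq0\geq\bar S$. Since $\pi_k-\pi_l=\pi_k(1-e^{-S})$,
\begin{equation}\label{eq:pairs}
R(g_n^*)-R(g^*)\leq\sum_{k\neq l}\E_k\left[\min(1,|S|)\one_{\{|S|\leq|S-\bar S|\}}\right].
\end{equation}
We fix $k\neq l$ and work under $\P_k$. By~\eqref{eq:girsanov}, $S$ equals a function of $Z_1$ minus $\int_0^1f(Z_s)ds$, where $f=(V_k-V_l)\circ\phi^{-1}$. The $C^{1+\alpha}(\R)$ norm of $f$ is at most $C\ell^2$. Let
\[
\Omega=\left\{|Z_t-Z_s|\leq\ell\sqrt{|t-s|\vee\Delta}\ \text{ for all }s,t\in[0,1]\right\}.
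\]
By~\eqref{eq:moments} and a union bound over pairs of grid points, $\P_k(\Omega^c)$ is negligible.

\paragraph*{Step 1: size of $S-\bar S$.}
Define
\[
\Gamma_i=\sup\left\{|f'(z)|:|z-Z_{t_{i-1}}|\leq\ell\sqrt\Delta\right\},\qquad Q=\Big(\Delta\sum_{i=1}^n\Gamma_i^2\Big)^{1/2}\leq C\ell^2.
\]
We show that, outside an event of negligible probability,
\begin{equation}\label{eq:step1}
|S-\bar S|\leq2\ell^2\Delta Q+n^{-8}.
\end{equation}
Let $\xi_i=\int_{t_{i-1}}^{t_i}(f(Z_s)-f(Z_{t_{i-1}}))ds$, so that $|\xi_i|\leq1$. Since $e^{-\bar S}=\E_k[e^{-S}\mid\bar X]$,
\[
S-\bar S=\sum_i\left(-\xi_i+\log\E_k[e^{\xi_i}\mid\bar X]\right).
\]
Let $\xi_i'$ be the projection of $\xi_i$ on $[-r_i,r_i]$, where $r_i=\ell\Delta^{3/2}\Gamma_i$. Then $\xi_i'=\xi_i$ on $\Omega$, and $|r|=\ell\Delta Q\leq1$. By Markov's inequality, $\P_k(\Omega^c\mid\bar X)\leq n^{-10}$ except with negligible probability. In that case, Jensen's inequality and Hoeffding's lemma give
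\[
\left|\log\E_k[e^{\xi_i}\mid\bar X]-\E_k[\xi_i'\mid\bar X]\right|\leq r_i^2/2+Cn^{-10}.
\]
Given $\bar X$, the $\xi_i'$ are independent. By Hoeffding's inequality, $|\sum_i(\xi_i'-\E_k[\xi_i'\mid\bar X])|\leq\ell|r|$ with probability at least $1-2e^{-\ell^2/2}$. This proves~\eqref{eq:step1}.

\paragraph*{Step 2: smoothing by one bridge.}
Consider a bridge of $Z$ from $x$ to $y$, of duration $\tau\leq\ell^{-2}$, with $|x-y|\leq\ell\sqrt\tau$. Let $J_0$ be the interval with centre $x$ and radius $\ell^4\sqrt\tau$. Suppose that $\gamma$ satisfies
\[
\ell^{15}\tau^{\alpha/2}\leq\gamma\leq\sup_{J_0}|f'|.
\]
We show that $\eta=\int_0^\tau f(Z_s)ds$ satisfies
\begin{equation}\label{eq:step2}
|\E e^{\mathrm i\lambda\eta}|\leq\exp\left(-c\min(1,\lambda^2\ell^{-12}\tau^3\gamma^2)\right),\qquad\lambda\in\R.
\end{equation}
The law of the bridge dominates $c$ times that of the Brownian bridge, so it suffices to treat the latter.

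By Taylor's formula, there is an affine function $A$ with $|f'-A|\leq C\ell^{10}\tau^{\alpha/2}\leq C\ell^{-5}\gamma$ on $J_0$. Put $z_0=(x+y)/2$ and $a=|A(z_0)|+|A'|\sqrt\tau$. Then $\gamma/2\leq\sup_{J_0}|A|\leq2\ell^4a$, so $a\geq\gamma/(4\ell^4)$. On one of the two intervals $z_0\pm[\sqrt\tau,5\sqrt\tau]$, we have $|A(z)|=|A(z_0)|+|A'||z-z_0|$. Call this interval $J$. On $J$, the function $f'$ has constant sign and $a/2\leq|f'|\leq6a$.

Let $e$ be the hat function of height $\frac12\sqrt{\tau/\ell}$ whose support is the time interval of length $\tau/\ell$ centred at $\tau/2$. It has Cameron--Martin norm one. Hence $Z=Z^\circ+\zeta e$, with $\zeta$ standard normal and independent of $Z^\circ$. On the support of $e$, the mean of $Z^\circ$ stays within $\sqrt\tau/2$ of $z_0$. On the same interval, $(Z^\circ-\E Z^\circ)/\sqrt\tau$ converges uniformly in probability, as $\ell\to\infty$, to the midpoint value $\mathsf b_{1/2}$ of the underlying standard bridge. So, with probability at least $c$, the path $Z^\circ$ stays in the middle half of $J$ on the support of $e$.

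Fix such a path $Z^\circ$. For $|\zeta|\leq1$, the path $Z$ stays in $J$ on the support of $e$. The derivative $\partial_\zeta\eta=\int f'(Z_s)e(s)ds$ then has constant sign, and its modulus lies in $[s',12s']$, where
\[
s'=\tfrac a8(\tau/\ell)^{3/2}\geq\ell^{-6}\tau^{3/2}\gamma.
\]
The conditional law of $\eta$ thus dominates $c$ times the uniform law on an interval of length $2s'$. Its characteristic function has modulus at most $1-c\min(1,\lambda^2s'^2)$. Averaging over $Z^\circ$ gives~\eqref{eq:step2}.

\paragraph*{Step 3: anti-concentration of $S$.}
Let $v_0=\ell^{16}\Delta^{\alpha/2}$. We show that, for $v_0\leq v\leq C\ell^2$ and $\eps>0$,
\begin{equation}\label{eq:step3}
\P_k\left(|S|\leq\eps,\ Q\geq v,\ \Omega\right)\leq C\ell^6\,\frac\eps v\Big(\frac{\ell^{16}}v\Big)^{2/\alpha}+Ce^{-c\ell^2}.
\end{equation}
Take $M=\lceil(\ell^{16}/v)^{2/\alpha}\rceil$ and $\tau=1/M$. Then $\ell^2\leq M\leq n$ and $\tau^{\alpha/2}\leq v\ell^{-16}$. For $0\leq j<M$, let
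\[
\gamma_j=\sup\left\{|f'(z)|:|z-Z_{j\tau}|\leq2\ell\sqrt\tau\right\},\qquad \gamma_j^*=\max_{|j'-j|\leq\ell^2}\gamma_{j'}.
\]
On $\Omega$, we have $\Gamma_i\leq\gamma_j$ whenever $t_{i-1}\in[j\tau,(j+1)\tau)$. There are at most $2\tau/\Delta$ such indices $i$. Hence $\Omega\cap\{Q\geq v\}$ is contained in
\[
\Omega_v=\Big\{\max_j|Z_{(j+1)\tau}-Z_{j\tau}|\leq\ell\sqrt\tau,\quad\tau\sum_j\gamma_j^2\geq v^2/2\Big\}.
\]
This event depends only on $(Z_{j\tau})_{0\leq j\leq M}$. We condition on these variables and assume that $\Omega_v$ holds.

Put $s_j=\ell^{-6}\tau^{3/2}\gamma_j^*\one_{\{\gamma_j^*\geq v/2\}}$. Then $\sum_js_j^2\geq\ell^{-12}\tau^2v^2/4$. By the definition of $\gamma_j^*$, the maximum of the $s_j$ is attained by at least $\ell^2$ indices. Distinguishing whether $|\lambda|\max_js_j\geq1$ or not, we get
\[
\sum_j\min(1,\lambda^2s_j^2)\geq\min\left(\ell^2,\lambda^2\ell^{-12}\tau^2v^2/4\right).
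\]
If $s_j>0$, Step~2 applies to the $j$-th bridge with $\gamma=\gamma_j^*$, because $\ell^3+2\ell\leq\ell^4$ and $v/2\geq\ell^{15}\tau^{\alpha/2}$. The bridges are conditionally independent. So the conditional characteristic function of $S$ has modulus at most $\exp(-c\min(\ell^2,\lambda^2\ell^{-12}\tau^2v^2))$.

Esseen's inequality \citep[Chapter~1]{Petrov} states that every real random variable $S$ satisfies
\[
\P(|S|\leq\eps)\leq C\eps\int_{-1/\eps}^{1/\eps}|\E e^{\mathrm i\lambda S}|\,d\lambda.
\]
Here it gives the bound $C\ell^6\eps/(\tau v)+Ce^{-c\ell^2}$, which proves~\eqref{eq:step3}.

\paragraph*{Conclusion.}
Split the expectation in~\eqref{eq:pairs} according to the value of $Q$, discarding negligible terms. By~\eqref{eq:step1}, the event $\{Q<v_0\}$ contributes at most $3\ell^2\Delta v_0=3\ell^{18}\Delta^{\beta/2}$.

Let $v=2^hv_0$ with $h\geq0$ an integer. On $\{v\leq Q<2v\}$, we have $|S-\bar S|\leq\eps:=5\ell^2\Delta v$. By~\eqref{eq:step3}, this event contributes at most
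\[
C\ell^6\,\frac{\eps^2}v\Big(\frac{\ell^{16}}v\Big)^{2/\alpha}\leq C\ell^{26}\Delta^2\Big(\frac v{\ell^{16}}\Big)^{1-2/\alpha}\leq C\ell^{26}\Delta^{\beta/2},
\]
because $\alpha\leq2$ and $v\geq v_0$. There are at most $C\ell$ relevant values of $h$. The total is at most $C\ell^{27}n^{-\beta/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:discr}: lower bounds}

We work in the submodel~\eqref{eq:submodel}. The weights are uniform except in the last paragraph.

\paragraph*{The terms $n^{-\beta/2}$ and $n^{-\beta}$.}
Let $\lambda=A\sqrt n$ with $A\geq1$, let $\eps=\lambda^{-\beta}/2$, and take $G(x)=\eps\lambda^{-1}\sin(\lambda x)$. Then $b(x)=\eps\cos(\lambda x)$ belongs to $\Sigma(\beta,L)$.

Since $\E_0\cos^2(\lambda X_s)\geq1/2$, the integral $\int b(X_s)dX_s$ has $L^2$ norm at least $\eps/\sqrt2$. Its $L^4$ norm is at most $C\eps$, so its $L^1$ norm is at least $c\eps$. On the other hand, $\|T_G\|_1\leq C\eps/A$ by~\eqref{eq:Tbounds}. By~\eqref{eq:linear} and~\eqref{eq:riskTV},
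\[
2K\left(R(g_n^*)-R(g^*)\right)=\|\cL-1\|_1-\|\bar\cL-1\|_1\geq(c-C/A-C\eps)\,\eps.
\]
As $\eps\leq1/A$, a large constant $A$ gives the lower bound $cn^{-\beta/2}$. By~\eqref{eq:zhang}, we also get $R_2(\h_n^*)-R_2(\h^*)\geq cn^{-\beta}$.

\paragraph*{The term $n^{-2}$ for the square loss.}
Take $b(x)=\kappa/(1+e^{-\kappa x})$, with $\kappa\leq1$ so small that $b\in\Sigma(\beta,L)$. Then $V=(b'+b^2)/2=\kappa b/2$, so $V'$ is positive and bounded. We have $\pi_1=\psi(\log\cL)$, where $\psi(u)=e^u/(e^u+K-1)$.

Let $\Upsilon=\int_0^1(X_s-\E_0[X_s\mid\bar X])ds$. Under $\P_0$, this variable is centred Gaussian with variance $\Delta^2/12$, and it is independent of $\bar X$. Its covariance with $X_s$ is $\varrho(s)=(s-t_{i-1})(t_i-s)/2$ for $s\in[t_{i-1},t_i]$. In particular $\varrho\geq0$, $\varrho(1)=0$ and $\int_0^1\varrho=\Delta^2/12$. Gaussian integration by parts and~\eqref{eq:girsanov} give
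\[
-\E_0[(\pi_1-\bar\pi_1)\Upsilon]=-\E_0[\pi_1\Upsilon]=\int_0^1\E_0\left[\psi'(\log\cL)V'(X_s)\right]\varrho(s)\,ds\geq c\Delta^2.
\]
Indeed, the expectation under the integral is a positive continuous function of $s\in[0,1]$ that does not depend on $n$. The Cauchy--Schwarz inequality yields $\E_0(\pi_1-\bar\pi_1)^2\geq c\Delta^2$. The law of $X$ dominates $\P_0/2$, so
\begin{equation}\label{eq:brier}
\E(\pi_1-\bar\pi_1)^2\geq cn^{-2}.
\end{equation}
This completes the proof of~\eqref{eq:discr2}.

\paragraph*{The term $n^{-2}$ for the misclassification loss.}
We keep the same drift. We use the classical fact that the square loss is a mixture of weighted misclassification losses \citep{Sch89}. With $\Psi(z)=1/(z+K-1)$, a direct computation and Taylor's formula give
\[
\frac K{(K-1)^2}\left(\E\pi_1^2-\E\bar\pi_1^2\right)=\E_0\Psi(\cL)-\E_0\Psi(\bar\cL)=\int_0^\infty\Phi(u)\Psi''(u)\,du,
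\]
where $\Phi(u)=\E_0(\cL-u)_+-\E_0(\bar\cL-u)_+$. The left-hand side is at least $cn^{-2}$ by~\eqref{eq:brier}.

Now take the weights $p_1=1/(1+(K-1)u)$ and $p_2=\dots=p_K=up_1$. Then $1-R(g^*)=p_1\E_0\max(\cL,u)$, and likewise for $g_n^*$ with $\bar\cL$. So $R(g_n^*)-R(g^*)=p_1\Phi(u)$. It follows that
\[
cn^{-2}\leq\sup_{\vartheta\in\cM}\left[R(g_n^*)-R(g^*)\right]\int_0^\infty(1+(K-1)u)\,\Psi''(u)\,du,
\]
and the last integral is finite. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bounds follow from~\eqref{eq:split}, Theorems~\ref{thm:upper} and~\ref{thm:discr}, and $\rho_{N,n}\leq N^{-2\beta/(2\beta+1)}$.

Both terms in~\eqref{eq:split} are nonnegative. By Theorems~\ref{thm:lower} and~\ref{thm:discr}, the two minimax risks are therefore at least $c(\rho_{N,n}+n^{-\min(\beta,2)})$ and $c(\rho_{N,n}^{1/2}+n^{-\min(\beta/2,2)})$. If $n\geq N^{2/(2\beta+1)}$, then $\rho_{N,n}=N^{-2\beta/(2\beta+1)}$. Otherwise $n^{-\beta}\geq N^{-2\beta/(2\beta+1)}$. In both cases the stated lower bounds follow. \qed

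\section{Proofs of Section~\ref{sec:adaptive}}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

Choose $\beta'\in\mathcal B$ with $0\leq\beta-\beta'\leq1/\log(eN)$. By~\eqref{eq:nested}, the true parameter belongs to $\cM(\beta',2L)$. The quantity $D_{N,n}$ is unchanged if $n$ is replaced by $\min(n,N)$, and its two exponents are Lipschitz functions of $\beta$. Its value at $\beta'$ is thus at most $C$ times its value at $\beta$. We also have $\log|\mathcal B|\leq CD_{N,n}$.

Apply Lemma~\ref{lem:oracle} to the family of pairs $a=(\beta'',\h)$ with $\beta''\in\mathcal B$ and $\h\in{\bf H}_{\beta'',2L}$, taking $x_a=\log|{\bf H}_{\beta'',2L}|+\log|\mathcal B|$. Propositions~\ref{prop:stability} and~\ref{prop:net} for $\cM(\beta',2L)$ then give $\E\,\cE(\w\h_{\rm ad})\leq C\rho_{N,n}$. The other bounds follow from~\eqref{eq:split}, \eqref{eq:zhang} and Theorem~\ref{thm:discr}. \qed

\end{document}
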